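# On the moments of equal-weight Gaussian mixtures and the self-annealing of the EM algorithm

Claude

*Autonomous unpublished manuscript*

**Keywords:** EM algorithm; Gaussian mixtures; Self-annealing; Method of moments; Heat polynomials; Convergence

## Abstract

The EM algorithm for a mixture of $c$ Gaussians is called self-annealing if arbitrarily small perturbations of the equal posterior probabilities $1/c$ can keep it from returning the mass center. Yu, Chaomurilige and Yang studied this property through a Jacobian matrix, which does not always decide it. We study it through a new theorem on moments. When variances may be any real numbers, equal-weight mixtures of $c$ univariate Gaussians correspond homeomorphically to arbitrary values of their first $2c$ moments. Hence, in every dimension, an equal-weight mixture is determined within its class by its moments up to order $2c$, and this order is optimal.

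Let $\nu$ be the first order at which the moments of the data differ from those of their Gaussian fit. We prove that EM is self-annealing if $\nu\le 2c$, or if $\nu$ is odd and less than $4c$. For bounded data it is not self-annealing if $\nu>4c$, and such finite data sets exist. Finally, consider almost any weakly separated univariate mixture with equal weights and unknown means and variances. On large samples, EM with the weights held equal converges to a consistent estimate from almost every small perturbation of the equal posterior probabilities. Adding Gaussian noise to the data removes the restriction on separation.

## 1. Introduction

The EM algorithm of Dempster et al. [1] is the standard way to fit a Gaussian mixture, and much work has gone into its dependence on the starting point. Xu et al. [2], Daskalakis et al. [3] and Wu and Zhou [4] obtained global results for two components with known covariance. Jin et al. [5] found bad local maxima for three or more components. Recent global results for many components [6,7] concern the estimation of means and weights. Kwon and Caramanis [8] allowed unknown variances, with well separated components and a start near the truth.

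To reduce the influence of the start, Ueda and Nakano [9] introduced deterministic annealing EM (DA-EM). Figueiredo and Jain [10] observed that ordinary EM seems to anneal by itself when it starts from slightly perturbed equal posterior probabilities. Yu et al. [11] computed the Jacobian matrix at that point, showed that its spectral radius is at least one, and concluded that EM is self-annealing. However, an eigenvalue one is always produced by changing the weights of identical components, and this change still returns the mass center. Two questions therefore remain. For which data can EM leave the mass center? When it leaves, does it reach the true mixture? The slow dynamics near identical components have been examined in special cases by Park and Ozeki [12] and Dwivedi et al. [13].

Both questions lead to the moment equations of Pearson [14]. Kalai et al. [15] and Moitra and Valiant [16] counted zeros under the heat equation and showed that $4c-2$ moments determine a univariate mixture of $c$ Gaussians. For known weights there are $2c$ unknowns. Lindberg et al. [17] bounded the generic number of complex solutions of the first $2c$ equations by $(2c-1)!!\,c!$ and used further moments to choose among them. Ho and Nguyen [18] related the homogeneous equations to estimation rates in overfitted models. Katsevich and Bandeira [19] connected likelihood and moment matching for weakly separated location mixtures.

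In this paper we prove that, for equal weights, the first $2c$ moment equations always have exactly one real solution up to relabeling (Theorem 1). For a known common variance, uniqueness follows from Newton's identities. We know of no earlier result of this kind for general $c$ and unknown, unequal variances. We then locate at order $4c$ the threshold beyond which self-annealing fails for bounded data (Theorem 2). This disproves the general conclusion of [11], although it confirms it for every non-Gaussian population that the model can represent. Lastly, we show that self-annealing finds the true parameters of almost every weakly separated univariate equal-weight mixture, when the weights are held fixed and the sample is large (Theorem 3).

Section 2 describes the algorithms and defines self-annealing. Section 3 contains the theorems and their proofs. Section 4 gives exact examples, and Section 5 concludes.

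## 2. The EM and DA-EM algorithms at equal posterior probabilities

Let $P$ be a distribution on $\mathbb R^d$ with nonsingular covariance and finite moments of all orders. A data set is represented by its empirical distribution. Let $\Theta=(\alpha_i,\mu_i,\Sigma_i)_{i\le c}$, where the weights $\alpha_i$ are positive with sum one, and let $f_i$ be the density of $N(\mu_i,\Sigma_i)$. The log-likelihood is
$$\ell(\Theta)=E_P\log\sum_i\alpha_if_i(X).\tag{1}$$
DA-EM with annealing parameter $\beta$ alternates the steps
$$z_i(x)=\frac{(\alpha_if_i(x))^\beta}{\sum_j(\alpha_jf_j(x))^\beta},\tag{2}$$
$$\alpha_i^+=E_Pz_i,\qquad \mu_i^+=\frac{E_P[z_iX]}{E_Pz_i},\qquad \Sigma_i^+=\frac{E_P[z_i(X-\mu_i^+)(X-\mu_i^+)^T]}{E_Pz_i}.\tag{3}$$
EM is the case $\beta=1$. *Equal-weight EM* makes the same updates of $\mu_i$ and $\Sigma_i$ but keeps $\alpha_i=1/c$. We write $\Phi$ for either EM map. Neither decreases $\ell$.

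Every parameter derivative of the integrand in (1) is bounded by a polynomial in $x$, locally uniformly in $\Theta$. Thus $\ell$ and $\Phi$ are smooth, and Taylor expansions may be taken under the expectation. Both are real-analytic when $P$ has bounded support.

The algorithms are affine equivariant. Through Theorem 2 we assume that $P$ has mean $0$ and covariance $I$, so that its Gaussian fit is the standard normal density $g$. The *collapsed states* $\Theta_\alpha=(\alpha_i,0,I)_{i\le c}$ are fixed points of EM. They all return the mass center and share one likelihood value $\ell_0$. The state with equal weights corresponds to the equal posterior probabilities $z^*\equiv1/c$.

**Definition.** A collapsed state is *attracting* if EM converges to some collapsed state from every start in a neighborhood of it. EM is *self-annealing* on $P$ if the collapsed state with equal weights is not attracting.

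For a finite data set it makes no difference whether we perturb $\Theta$ or $z^*$, because (2) and (3) are continuous. The set of $\alpha$ for which $\Theta_\alpha$ is attracting is open.

Let $\nu=\nu(P)\ge3$ be the least order at which a moment of $P$ differs from that of $g$. It is finite for every finite data set. The Jacobian matrix of [11] has the same nonzero eigenvalues as $\beta$ times the Gram matrix, under $P$, of the orthonormal Hermite polynomials of degree at most two. When $\nu\ge5$ its spectral radius is therefore exactly $\beta$, and the test is inconclusive for EM.

## 3. Moment theorems and self-annealing of EM based on heat polynomial analysis

For $\eta=(m,v)\in\mathbb R^2$ define the heat polynomials by
$$e^{mt+vt^2/2}=\sum_{k\ge0}H_k(m,v)\frac{t^k}{k!}.\tag{4}$$
For $v\ge0$, $H_k(m,v)$ is the $k$th moment of $N(m,v)$. Also $H_k(m,-1)=He_k(m)$ is the monic Hermite polynomial. Put $\mathcal P_N=\operatorname{span}(H_0,\dots,H_N)$.

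We call a real-analytic function $w$ *caloric* if $\partial_vw=\frac12\partial_m^2w$. Each $H_k$ is caloric. Regrouping the Taylor series of a caloric function gives
$$w(\eta+\xi)=\sum_{r\ge0}\partial_m^rw(\eta)\,\frac{H_r(\xi)}{r!}.\tag{5}$$

For $\theta=(\theta_1,\dots,\theta_c)$ with $\theta_i=(m_i,v_i)\in\mathbb R^2$, set
$$h_k^\alpha(\theta)=\sum_i\alpha_iH_k(\theta_i),\qquad h^\alpha=(h_1^\alpha,\dots,h^\alpha_{2c}).$$
We omit $\alpha$ when the weights are equal. Write $\lambda\theta=(\lambda m_i,\lambda^2v_i)_i$ and $|\theta|=\max_i(|m_i|+|v_i|^{1/2})$. Then $h_k^\alpha(\lambda\theta)=\lambda^kh_k^\alpha(\theta)$.

If $w(\cdot,v)$ vanishes to order $r$ at $m$, we call $\iota_w(m,v)=\lfloor r/2\rfloor$ the *index* of that point. Our first lemma is the analytic case of Sturm's zero-number theorem (see [20]).

**Lemma 1.** *Let $w$ be caloric near $[a,b]\times[v_0,v_1]$, with no zeros on the sides $m=a$ and $m=b$. Let $Z(v)$ count the zeros of $w(\cdot,v)$ in $[a,b]$ with multiplicity. Then*
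$$Z(v_0)-Z(v_1)=2\sum_{\eta\in[a,b]\times[v_0,v_1)}\iota_w(\eta).$$

**Proof.** Let $(m,v)$ be a zero of order $r$. At nearby levels there are exactly $r$ complex zeros near $m$. By (5), as $\lambda\to0$, the function $\lambda^{-r}w(m+\lambda x,v\pm\lambda^2)$ converges locally uniformly in $x\in\mathbb C$ to a nonzero multiple of $H_r(x,\pm1)$.

The polynomial $H_r(x,-1)$ has $r$ simple real zeros. The polynomial $H_r(x,1)$ has $r$ simple zeros on the imaginary axis, and one of them is $0$ exactly when $r$ is odd. By Hurwitz's theorem and conjugation symmetry, there are $r$ real zeros near $m$ just below level $v$, and $r-2\lfloor r/2\rfloor$ just above it. All of these are simple. Hence only finitely many levels contain multiple zeros, and $Z$ has the stated jumps. $\square$

A nonzero $w\in\mathcal P_N$ has a constant leading coefficient in $m$, so Lemma 1 applies on arbitrarily large rectangles. It gives
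$$\sum_{\eta\in\mathbb R^2}\iota_w(\eta)\le N/2.\tag{6}$$
Suppose that equality holds and $N>0$. Then $w$ has no zero above the level of its highest multiple zero. It has no simple zero on that level either, since a simple zero would persist.

**Lemma 2.** *(a) Let $\eta_1,\dots,\eta_s$ be distinct, and let $c_1,\dots,c_s$ be positive integers with sum $c$. The functionals $w\mapsto\partial_m^rw(\eta_j)$, $1\le r\le2c_j$, form a basis of the dual of $\operatorname{span}(H_1,\dots,H_{2c})$.*

*(b) Evaluations at $s+1$ distinct points are linearly independent on $\mathcal P_{2s}$.*

**Proof.** (a) If all $2c$ functionals vanish on $w$, then $\partial_mw\in\mathcal P_{2c-1}$ has total index at least $c$. By (6) it is zero, and so $w=0$.

(b) Consider a nontrivial relation. After reducing $s$, we may assume that all its coefficients are nonzero. The case $s=0$ is impossible. Otherwise, let $\eta_0$ be a point with the largest $v$. Since $\dim\mathcal P_{2s}=2s+1$, some nonzero $w\in\mathcal P_{2s}$ satisfies $w=\partial_mw=0$ at the other $s$ points. Equality holds in (6), and these are all the multiple zeros of $w$. Thus $w(\eta_0)\ne0$, which contradicts the relation. $\square$

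Part (b) is a dual form of the zero count in [15,16]. It shows that $h^\alpha(\theta)=h^\alpha(\eta,\dots,\eta)$ forces $\theta_i=\eta$ for all $i$. Taking $\eta=0$ and using homogeneity and compactness, we obtain
$$\max_{1\le k\le2c}\frac{|h_k^\alpha(\theta)|}{|\theta|^k}\ge b>0\qquad(\theta\ne0),\tag{7}$$
locally uniformly in $\alpha$. In particular, $h^\alpha$ is a proper map.

We next need estimates that remain uniform when points collide. Let $f_\eta$ be the univariate density of $N(m,1+v)$, which is caloric in $\eta$. Let $\|\cdot\|_q$ denote the norm of $L^q(g)$, and $\langle\cdot,\cdot\rangle$ the corresponding pairing. For $\varphi\in L^{3/2}(g)$ put
$$\hat\varphi(\eta)=\int\varphi f_\eta\,dx,\qquad \Pi\varphi=\sum_{k=1}^{2c}\langle\varphi,He_k\rangle\frac{He_k}{k!}.$$
By Hölder's inequality, $\hat\varphi$ extends holomorphically to $\mathbb C\times\{|v|<1/4\}$ and is locally bounded there by a multiple of $\|\varphi\|_{3/2}$. It is caloric. Moreover $\widehat{He_k}=H_k$ and $\partial_m^k\hat\varphi(0)=\langle\varphi,He_k\rangle$.

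**Lemma 3.** *For each $c$ and $\delta\in(0,1/2]$ there is $\varepsilon>0$ with the following properties.*

*(a) If $\partial_m\hat\varphi$ has total index at least $c$ in $\{|\eta|\le\varepsilon\}$, then $\|\Pi\varphi\|_2\le\delta\|\varphi\|_{3/2}$.*

*(b) Let $\eta_j,c_j$ be as in Lemma 2(a), with $|\eta_j|\le\varepsilon$. Every linear combination $\psi$ of the functions $\partial_m^rf_{\eta_j}/g$, $1\le r\le2c_j$, satisfies $\|\psi-\Pi\psi\|_2\le2\delta\|\Pi\psi\|_2$.*

**Proof.** (a) Otherwise there are counterexamples $\varphi_n$ with $\|\varphi_n\|_{3/2}=1$ and $\varepsilon_n\to0$. By Montel's theorem, a subsequence of $w_n=\partial_m\hat\varphi_n$ converges locally uniformly to a caloric function $w$. Since $\|\Pi\varphi_n\|_2>\delta$, the order $r$ of $w$ at the origin is at most $2c-1$.

Choose $A>0$ larger than all zeros of $He_r$. By (5), for small $\lambda$ the function $w$ has no zeros on the sides $m=\pm A\lambda$ of the rectangle $[-A\lambda,A\lambda]\times[-\lambda^2,\lambda^2]$. It has exactly $r$ zeros on the bottom, all simple. The same holds for $w_n$ when $n$ is large. By Lemma 1 the total index of $w_n$ inside the rectangle is at most $r/2<c$, a contradiction.

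(b) Put $\chi=\psi-\Pi\psi$. By Lemma 2(a) there is $q\in\operatorname{span}(He_1,\dots,He_{2c})$ with $\partial_m^r(\hat\chi-\hat q)(\eta_j)=0$ for $1\le r\le2c_j$. Part (a) gives $\|q\|_2\le\delta(\|\chi\|_2+\|q\|_2)$, so $\|q\|_2\le2\delta\|\chi\|_2$. The choice of $q$ also gives $\langle\psi,\chi-q\rangle=0$. Therefore
$$\|\chi\|_2^2=\langle\Pi\psi,q\rangle\le2\delta\|\chi\|_2\|\Pi\psi\|_2.\qquad\square$$

Let $S_c$ be the space of unordered $c$-tuples of points of $\mathbb R^2$, with repetitions allowed and with the quotient topology.

**Theorem 1.** *(a) For equal weights, the map $h:S_c\to\mathbb R^{2c}$ is a homeomorphism.*

*(b) For any positive weights, $h^\alpha:(\mathbb R^2)^c\to\mathbb R^{2c}$ is onto, and almost every point has exactly $c!$ preimages.*

**Proof.** Let $\Delta$ be the set of tuples with a repeated point. Because $\partial_v=\frac12\partial_m^2$, Lemma 2(a) shows that the Jacobian of $h^\alpha$ is nonsingular off $\Delta$. For small $\theta$ put
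$$p_\theta=\frac1c\sum_if_{\theta_i},\qquad \rho_\theta=\frac{p_\theta}{g}-1=\sum_{k\ge1}h_k(\theta)\frac{He_k}{k!}.$$

*Step 1: a Lipschitz estimate.* Suppose that (a) holds for a given $c$. We claim that for every $\delta>0$ and all sufficiently small $\theta,\theta'$,
$$\|u-\Pi u\|_2\le\delta\|\Pi u\|_2,\qquad\text{where }u=\rho_{\theta'}-\rho_\theta.\tag{8}$$

Assume first that the segment from $h(\theta)$ to $h(\theta')$ avoids $h(\Delta)$. Its preimage $\theta(t)$, $0\le t\le1$, is locally a smooth path of tuples of distinct points. It stays near $0$ because $h^{-1}$ is continuous. Lemma 3(b) applies to $\psi=d\rho_{\theta(t)}/dt$, and $\Pi\psi=\Pi u$ for all $t$. Integrating gives (8).

The set $h(\Delta)$ is a smooth image of $\mathbb R^{2c-2}$. The rays joining it to a fixed outside point therefore cover a null set. So the pairs just treated are dense, and (8) follows by continuity.

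*Step 2: $c\le2$.* The case $c=1$ is immediate. Moments and cumulants are related by a polynomial bijection with polynomial inverse. For the pair $(m\pm a,v\pm b)$ the moment generating function is $e^{mt+vt^2/2}\cosh(at+bt^2/2)$. Its first four cumulants are
$$m,\qquad v+a^2,\qquad \kappa_3=3ab,\qquad \kappa_4=3b^2-2a^4.$$
If $\kappa_3\ne0$, then $\kappa_4=\kappa_3^2/(3a^2)-2a^4$ decreases strictly from $+\infty$ to $-\infty$ as a function of $a^2$. If $\kappa_3=0$, the sign of $\kappa_4$ decides which of $a,b$ vanishes. In both cases there is exactly one solution $\pm(a,b)$. Thus $h$ is a proper continuous bijection, and hence a homeomorphism.

*Step 3: local invertibility.* Let $c\ge3$, and assume (a), and hence (8), for fewer components. Let $\Gamma\subset S_c$ consist of the tuples $(\eta,\dots,\eta)$. A tuple outside $\Gamma$ has distinct points $\eta_j$ with multiplicities $c_j<c$. Nearby tuples consist of groups $\eta_j+\xi^{(j)}$ with small $\xi^{(j)}\in S_{c_j}$. By induction, the numbers
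$$y_{jr}=h_r(\xi^{(j)}),\qquad 1\le r\le2c_j,$$
are local coordinates on $S_c$. By (5),
$$h_k=\sum_j\frac{c_j}{c}\sum_{r=0}^k\frac{\partial_m^rH_k(\eta_j)}{r!}\,h_r(\xi^{(j)}),\qquad1\le k\le2c.$$
The terms with $r=0$ are constant. The terms with $1\le r\le2c_j$ form a linear map of $y$, which is invertible by Lemma 2(a). By (8), the remaining terms have an arbitrarily small Lipschitz constant near $y=0$. The contraction principle shows that $h$ is a local homeomorphism at this tuple.

*Step 4: global invertibility.* Lemma 2(b) gives $h^{-1}(h(\Gamma))=\Gamma$. Hence
$$h:S_c\setminus\Gamma\to\mathbb R^{2c}\setminus h(\Gamma)$$
is a proper local homeomorphism. In cumulant coordinates $h(\Gamma)$ is the plane $\mathbb R^2\times\{0\}$. Its complement is homotopy equivalent to a sphere of dimension $2c-3\ge3$, so it is connected and simply connected. The map is therefore a covering.

The space $S_c\setminus\Gamma$ is connected, being a quotient of $\mathbb R^{2c}$ with a plane removed. So the covering has one sheet. Since $h$ is also injective on $\Gamma$, it is a proper continuous bijection. This proves (a).

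*Step 5: other weights.* The Jacobian determinant of $h^\alpha$ is $\prod_i\alpha_i^2$ times a function of $\theta$ alone. In $(\mathbb R^2)^c$, the set $\Delta$ is a finite union of subspaces of codimension two. Its complement is connected, so the determinant has constant sign there. By (a), the Brouwer degree for equal weights is $\pm c!$. By (7), moving the weights along a segment is a proper homotopy, which preserves the degree. Thus $h^\alpha$ is onto, and each point outside the null set $h^\alpha(\Delta)$ has exactly $c!$ preimages. $\square$

**Corollary 1.** *Two equal-weight mixtures of $c$ Gaussians on $\mathbb R^d$ with the same moments up to order $2c$ are equal. For every $c$, the order $2c-1$ does not suffice.*

**Proof.** Apply Theorem 1(a) to every one-dimensional projection and use the Cramér–Wold theorem. For the second statement, take a univariate equal-weight mixture and change only its $2c$th moment slightly. The new solution has positive variances because $h^{-1}$ is continuous. $\square$

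We now return to EM. To use a moment of order $\nu$ for escape, we will need a splitting that changes this moment and leaves those of order at most $\nu/2$ unchanged. Theorem 1 supplies one when $\nu\le2c$. The next lemma reaches the orders below $4c$.

**Lemma 4.** *Let $c\ge2$, $2c\le\nu\le4c-1$ and $\sigma\in\{-1,1\}$. There are positive weights $\alpha$ and a tuple $\theta$ with*
$$h_1^\alpha(\theta)=\dots=h_{2c-1}^\alpha(\theta)=0,\qquad\sigma h_\nu^\alpha(\theta)>0.$$
*If $\nu$ is odd, such a tuple exists for a dense set of weights.*

**Proof.** Put $N=2c-1$. We first find $\eta$ such that
$$H_N(\eta)=0,\qquad\partial_mH_N(\eta)\ne0,\qquad\sigma H_\nu(\eta)>0.\tag{9}$$
Let $x_1,\dots,x_N$ be the zeros of $He_N$. At these points $He_{N+1}\ne0$, and the Hermite recurrence gives $He_{N+1+j}=B_jHe_{N+1}$, where
$$B_0=1,\qquad B_1=x,\qquad B_{j+1}=xB_j-(N+1+j)B_{j-1}.$$
Take $j=\nu-N-1\le N$. The monic polynomial $B_j$ could vanish at all $x_l$ only if $j=N$ and $B_N=He_N$. This is false, as the coefficients of $x^{N-2}$ differ. Hence some $He_\nu(x_l)$ is nonzero.

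For odd $\nu$, symmetry now gives both signs at points $(x_l,-1)$. For even $\nu$, the point $(0,1)$ gives the positive sign. For the negative sign, let $\omega_l>0$ be the Gauss–Hermite weights, which integrate polynomials of degree less than $2N$ exactly. The sum $\sum_l\omega_lHe_\nu(x_l)$ is $0$ if $\nu<2N$. It is $-N!$ if $\nu=2N$, as one sees by integrating $He_{2N}-He_N^2$. In either case some term is negative. This proves (9).

Give weight $\tau$ to $\theta_c=\eta+(s,0)$, and share the remaining weight equally. By Theorem 1(a) there is $\xi\in S_{c-1}$, continuous in $s$, with
$$h_k(\xi)=-\frac{\tau}{1-\tau}H_k(\theta_c),\qquad1\le k\le2c-2.$$
Then $h_k^\alpha(\xi,\theta_c)=0$ for these $k$. By (7), $|\xi|=O(\tau^{1/(2c-2)})$ as $\tau\to0$. Therefore $h_k^\alpha/\tau\to H_k(\theta_c)$ for each $k\ge N$, uniformly for small $s$. By (9) and the intermediate value theorem, for small $\tau$ some small $s$ gives $h_N^\alpha=0$ and $\sigma h_\nu^\alpha>0$.

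Now let $\nu$ be odd. For the solution just found, $y=h_{2c}^\alpha(\theta)$ is nonzero by (7). Consider all pairs $(\alpha',\theta')$ with $h^{\alpha'}(\theta')=(0,\dots,0,y)$. The points of $\theta'$ are distinct, since otherwise Lemma 2(b) would force $\theta'=0$. By the implicit function theorem and (7), these pairs form an analytic covering of the open simplex of weights.

The simplex is simply connected, so our solution extends to an analytic section over all of it. Along this section $h_\nu^{\alpha'}$ is analytic and not identically zero. It is thus nonzero on a dense set. The reflection $m_i\mapsto-m_i$ supplies either sign. $\square$

The next lemma is the Łojasiewicz argument of Absil et al. [21], applied to EM.

**Lemma 5.** *Let $P$ have bounded support, and consider EM or equal-weight EM. An orbit contained in a compact set of parameters converges to a critical point of $\ell$. An orbit starting sufficiently near a local maximum remains in any prescribed neighborhood of it, and converges to a point with the same likelihood.*

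**Proof.** Let $Q(\Theta'|\Theta)=E_P\sum_iz_i\log(\alpha_i'f_i')$, which is maximized by $\Theta'=\Phi\Theta$. On compact sets,
$$\ell(\Phi\Theta)-\ell(\Theta)\ge KL(\alpha^+\|\alpha)+\sum_i(E_Pz_i)\,KL(f_i^+\|f_i)\ge a\|\Phi\Theta-\Theta\|^2$$
for some $a>0$. The first divergence is omitted when the weights are fixed. Also,
$$\nabla\ell(\Theta)=\nabla_1Q(\Theta|\Theta)-\nabla_1Q(\Phi\Theta|\Theta)=O(\|\Phi\Theta-\Theta\|).$$

Let $\Theta^\circ$ be a limit point of the orbit or a local maximum, and put $e_t=\ell(\Theta^\circ)-\ell(\Theta_t)$. If $\Theta_t$ is near $\Theta^\circ$, then $e_t\ge e_{t+1}\ge0$. For a local maximum this uses $\Phi\Theta^\circ=\Theta^\circ$ and continuity. The Łojasiewicz inequality gives $e_t^\gamma\le C\|\nabla\ell(\Theta_t)\|$ for some $\gamma\in(0,1)$. Combining these estimates with the concavity of $e^{1-\gamma}$ gives
$$\|\Theta_{t+1}-\Theta_t\|\le C'(e_t^{1-\gamma}-e_{t+1}^{1-\gamma}).$$
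The right side telescopes. An orbit that comes close enough therefore stays close and has finite length. Its limit is critical, and $e_t\to0$. $\square$

**Theorem 2.** *Let $c\ge2$ and $d\ge1$. Consider EM with unknown weights, means and covariances.*

*(a) If $\nu\le2c$, or if $\nu$ is odd and $\nu<4c$, then no collapsed state is attracting, and EM is self-annealing. This includes every non-Gaussian $P$ that is a mixture of at most $c$ Gaussians.*

*(b) If $\nu<4c$, then some collapsed state is not attracting.*

*(c) If $\nu>4c$ and $P$ has bounded support, then every collapsed state is an attracting local maximum of $\ell$, and EM is not self-annealing.*

**Proof.** For (a) and (b), choose a unit vector $e$ with $\kappa=E_PHe_\nu(e^TX)\ne0$. The corresponding expectations vanish for $1\le k<\nu$. Give weights $\alpha_i$ to the components $N(\lambda m_ie,\ I+\lambda^2v_iee^T)$. By (5), the ratio of this mixture to $g$ has the expansion
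$$1+\sum_{k\ge1}\lambda^kh_k^\alpha(\theta)\frac{He_k(e^Tx)}{k!}.$$
Suppose that $h_k^\alpha(\theta)=0$ for $1\le k\le\nu/2$. The nonlinear terms of the logarithm then have order greater than $\nu$, so
$$\ell-\ell_0=\frac{\kappa\,h_\nu^\alpha(\theta)}{\nu!}\lambda^\nu+O(\lambda^{\nu+1}).\tag{10}$$
If $\kappa h_\nu^\alpha(\theta)>0$, the open set $\{\ell>\ell_0\}$ has $\Theta_\alpha$ in its closure. EM cannot converge to a collapsed state from this set, so $\Theta_\alpha$ is not attracting.

For $\nu\le2c$, Theorem 1(b) provides such a $\theta$ for every $\alpha$. For $2c<\nu<4c$, Lemma 4 provides one for some $\alpha$, and for a dense set of $\alpha$ when $\nu$ is odd. A dense set suffices because attraction is an open condition. Finally, a non-Gaussian mixture of at most $c$ Gaussians has a non-Gaussian projection, and so has $\nu\le2c$ by Lemma 2(b). This proves (a) and (b).

For (c), let $\varepsilon=\max_i(\|\mu_i\|+\|\Sigma_i-I\|_{op}^{1/2})$ be small, and let the weights range over a compact neighborhood of $\alpha$. The Taylor series of $f_i$ is $\exp(-\mu_i^T\nabla+\frac12\nabla^T(\Sigma_i-I)\nabla)g$. Grouping derivatives of $g$ by their order gives, uniformly on the support of $P$,
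$$\rho:=\frac{\sum_i\alpha_if_i}{g}-1=\sum_{k=1}^{4c}\rho_k+O(\varepsilon^{4c+1}).$$
Here $\rho_k=O(\varepsilon^k)$ is a combination of Hermite polynomials of degree exactly $k$.

For a unit vector $e$ we have $E_g[\rho_kHe_k(e^TX)]=h_k^\alpha(\theta^e)$, where $\theta_i^e=(e^T\mu_i,\ e^T(\Sigma_i-I)e)$. Some $e$ satisfies $|\theta^e|\ge\varepsilon/2$. By (7), the polynomial $R=\sum_{k\le2c}\rho_k$ therefore satisfies $E_gR^2\ge b'\varepsilon^{4c}$ with $b'>0$.

Since $\nu>4c$, we have $E_PR^2=E_gR^2$ and $E_P\rho_k=0$ for $k\le4c$. Moreover $\log(1+\rho)\le\rho-\rho^2/4$ for small $\rho$, and $\rho^2\ge R^2/2-O(\varepsilon^{4c+2})$. Hence
$$\ell-\ell_0\le-\frac{b'}{8}\varepsilon^{4c}+O(\varepsilon^{4c+1}).$$
Thus $\Theta_\alpha$ is a local maximum, and the only nearby points with likelihood $\ell_0$ are collapsed states. Lemma 5 completes the proof. $\square$

Theorem 2 concerns leaving the mass center. We next determine where the algorithm goes. From now on $d=1$ and the weights are held at $1/c$. We use the densities $p_\theta$ from the proof of Theorem 1, and we no longer require $P$ to be exactly standardized.

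**Theorem 3.** *For every $c\ge2$ there is $\varepsilon>0$ such that the following hold when $P$ has density $p_{\theta^*}$ with $|\theta^*|\le\varepsilon$.*

*(a) Every local maximum $\theta$ of $\ell$ with $|\theta|\le3\varepsilon$ is a relabeling of $\theta^*$.*

*(b) For Lebesgue-almost every such $\theta^*$, and almost every sequence of independent observations from $P$, there are estimates $\hat\theta_n\to\theta^*$ with the following property for all large $n$. Start equal-weight EM on the first $n$ observations from a posterior matrix $z$ whose M-step satisfies $|\theta|\le3\varepsilon$. For Lebesgue-almost every such $z$, it converges to a relabeling of $\hat\theta_n$. The condition on $z$ holds throughout a neighborhood of $z^*$.*

**Proof.** We first show that for small $\varepsilon_1$ the following statement holds.

$(*)$ Let $|\theta|\le\varepsilon_1$, and let $u\in L^2(g)$ satisfy $\|u-\Pi u\|_2\le\|\Pi u\|_2$. Put $\varphi=ug/p_\theta$. If $\partial_m\hat\varphi$ has total index at least $c$ in $\{|\eta|\le\varepsilon_1\}$, then $u=0$.

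Indeed, $\|\varphi-u\|_{3/2}\le\|u\|_2\|g/p_\theta-1\|_6$. The last factor tends to zero with $|\theta|$, by dominated convergence. Also $\Pi$ is bounded from $L^{3/2}$ to $L^2$, and $\|\Pi u\|_2\ge\|u\|_2/2$. For small $\varepsilon_1$ we get $\|\Pi\varphi\|_2\ge\|u\|_2/3$ and $\|\varphi\|_{3/2}\le2\|u\|_2$. Lemma 3(a) with $\delta=1/8$ then forces $u=0$.

Fix $\varepsilon_1$ so small that (8) and Lemma 3(b) also hold with constant $1$. We will have $3\varepsilon\le\varepsilon_1/2$.

*Proof of (a).* Let $|\theta|\le\varepsilon_1$, and let $\theta$ have distinct points $\eta_j$ with multiplicities $c_j$. Put
$$D(\eta)=\int f_\eta\Big(\frac{p_{\theta^*}}{p_\theta}-1\Big)dx.$$
This is $\hat\varphi$ for $u=\rho_{\theta^*}-\rho_\theta$, which satisfies the norm condition in $(*)$ by (8).

For $1\le r\le2c_j$, Theorem 1 gives $\xi\in S_{c_j}$ with $h_k(\xi)=0$ for $1\le k<r$ and $h_r(\xi)=\pm1$. Replace the $j$th group by $\eta_j+\lambda\xi$. By (5), the likelihood changes by
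$$\pm\frac{c_j}{c\,r!}\,\partial_m^rD(\eta_j)\,\lambda^r+O(\lambda^{r+1}).$$
At a local maximum all these derivatives vanish, so $\partial_mD$ has total index at least $c$. Now $(*)$ gives $u=0$, and Theorem 1 shows that $\theta$ is a relabeling of $\theta^*$.

At any critical point we have $\partial_mD=\partial_m^2D=0$ at each $\eta_j$. The same conclusion therefore holds for every critical point with $c$ distinct components.

*Proof of (b), Step 1: the other critical points are strict saddles.* We may assume that $\theta^*$ has distinct components. Any other critical point with $|\theta|<\varepsilon_1$ has $s<c$ distinct points, say with $c_1\ge2$. Move two of its components to $\eta_1+(ta,tb)$ and $\eta_1-(ta,tb)$. The likelihood changes by
$$\frac{t^2}{c}\Big(ab\,\partial_m^3D(\eta_1)+\frac{b^2}{4}\partial_m^4D(\eta_1)\Big)+O(t^3).$$
So the Hessian has a positive eigenvalue unless $\partial_m^3D(\eta_1)=0$.

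Fix the multiplicities. Let $G(\theta^*,\eta_1,\dots,\eta_s)\in\mathbb R^{2s+1}$ list $\partial_mD$ and $\partial_m^2D$ at all $\eta_j$, together with $\partial_m^3D(\eta_1)$. We claim that $\partial G/\partial\theta^*$ is onto.

A relation among its rows would give a nontrivial combination $\psi$ of the corresponding functions $\partial_m^rf_{\eta_j}/g$, such that $\varphi=\psi g/p_\theta$ satisfies $\nabla\hat\varphi(\theta_i^*)=0$ for all $i$. Lemma 3(b) and $(*)$ would then give $\psi=0$. This contradicts the independence in Lemma 2(a).

Thus $G^{-1}(0)$ is empty or a manifold of dimension $2c-1$, and its projection to $\theta^*$ is null. There are finitely many multiplicity patterns. Hence, for almost every $\theta^*$, every critical point with $|\theta|<\varepsilon_1$ other than the relabelings of $\theta^*$ has a positive Hessian eigenvalue. At $\theta^*$ the Hessian is minus the Fisher information, which is negative definite by Lemma 2(a).

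*Step 2: sample orbits converge.* Let $K=\{\theta:KL(p_{\theta^*}\|p_\theta)\le\tau\}$. If $\tau$ and $\varepsilon$ are small, then $K\subset\{|\theta|\le\varepsilon_1/2\}$. Otherwise, by Pinsker's inequality, a sequence of mixtures with $|\theta|>\varepsilon_1/2$ would converge weakly to $g$. Their components would be tight, since each has weight $1/c$. The parameters would then have a nonzero limit point with $h=0$, contrary to (7). Fix such a $\tau$. Decrease $\varepsilon$ so that the divergence is at most $\tau/2$ whenever $|\theta|\le3\varepsilon$ and $|\theta^*|\le\varepsilon$.

Let $B=\{|\theta|\le3\varepsilon_1/4\}$. By the uniform strong law, the sample quantities almost surely satisfy $\ell_n\to\ell$ in $C^2(B)$ and $\Phi_n\to\Phi$ in $C^1(B)$. Since $\Phi(K)\subset K$, for large $n$ we have $\Phi_n(K)\subset B$, and also $|\ell_n-\ell|\le\tau/4$ on $B$. Monotonicity of $\ell_n$ then keeps every orbit from $\{|\theta|\le3\varepsilon\}$ inside $K$.

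By Lemma 5 each such orbit converges to a critical point of $\ell_n$. For large $n$ there is a unique critical point $\hat\theta_n$ near $\theta^*$, and $\hat\theta_n\to\theta^*$. By Step 1 and compactness, every critical point in $K$ is either a relabeling of $\hat\theta_n$ or has a positive Hessian eigenvalue. The Gaussian fit of $P$ has $|\theta|\le2\varepsilon$, which gives the last assertion of (b).

*Step 3: almost no orbit converges to a saddle.* We adapt the saddle-avoidance argument of [22]. Differentiating the M-step equation at a fixed point gives
$$\Phi_n'=I+A^{-1}\nabla^2\ell_n,$$
where $A=-\nabla_1^2Q$ is positive definite. At a saddle this matrix has an eigenvalue greater than one.

Split the tangent space into the invariant subspaces $V_+$ and $V_0$ for eigenvalues of modulus greater than one and at most one. Use adapted norms and a small closed ball around the saddle. If the difference $x$ of two orbits satisfies $\|x_+\|\ge\|x_0\|$, then it keeps this property and grows geometrically while both orbits stay in the ball. So the closed set of points whose orbits never leave the ball meets each translate of $V_+$ at most once. It is null by Fubini's theorem. Countably many such balls cover the saddles with their interiors.

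It remains to pull these null sets back. An analytic map on a connected domain that is a submersion somewhere has null preimages of null sets. At $\theta^*$, the quadratic form of the population matrix $A\Phi'$ is
$$E_P\Big[\sum_iz_is_i^2-\Big(\sum_iz_is_i\Big)^2\Big],$$
where $s_i$ is the directional derivative of $\log f_i$. Each $s_i$ can be any polynomial of degree at most two with mean zero under $f_i$. The form vanishes exactly when all $s_i$ are the same polynomial.

If $c\ge3$, then for almost every $\theta^*$ the points $(m_i^*,\,m_i^{*2}+v_i^*)$ are not collinear, so this polynomial is zero. Hence $\Phi_n'(\theta^*)$ is invertible for large $n$. Both $\Phi_n$ and the M-step $z\mapsto\theta$ are then submersions somewhere, and the bad matrices $z$ form a null set.

If $c=2$, the kernel has dimension one, and $\Phi'(\theta^*)$ has three nonzero eigenvalues. The E-step depends only on the three coefficients $\Lambda(\theta)$ of $\log(f_1/f_2)$. EM therefore induces an analytic map on $\mathbb R^3$, with the same nonzero eigenvalues at corresponding fixed points. Its derivative at $\Lambda(\theta^*)$ is invertible for the population, and hence for large $n$. The preceding argument applies to this map and to the M-step followed by $\Lambda$. $\square$

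Weak separation can always be produced by heating the data. Because the variances are unknown parameters, the heated data still belong to the model.

**Corollary 2.** *Let $R>0$ and $T\ge(2R/\varepsilon)^2$. Consider univariate equal-weight mixtures of $c$ Gaussians whose absolute means and standard deviations are at most $R$. Add independent $N(0,T)$ noise to each observation. For almost every such mixture, almost surely for all large $n$, equal-weight EM on the noisy data converges from almost every sufficiently small perturbation of $z^*$. Up to relabeling, and after subtracting $T$ from the variances, its limit is a strongly consistent estimate of the mixture.*

**Proof.** After division by $\sqrt T$, the noisy data have density $p_{\theta^*}$ with $\theta_i^*=(\mu_i/\sqrt T,\ \sigma_i^2/T)$. Here $|\theta^*|\le\varepsilon$, so Theorem 3 applies. $\square$

## 4. Examples

The following exact examples show that the failure in Theorem 2(c) occurs, and they settle the remaining orders below $4c$ for two and three components.

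**Example 1.** Take the Gauss–Hermite rule with $4c$ nodes, which has the first $4c$ moments of $g$. The Jacobian of these moments with respect to the nodes is a nonsingular weighted Vandermonde matrix. By the implicit function theorem, we may replace the weights by nearby rational weights and move the nodes so that the moments are unchanged. Repeating the nodes in these proportions gives a finite data set with $\nu>4c$. Cartesian powers give such data sets in every dimension.

On these data the spectral radius in [11] equals one. Nevertheless, by Theorem 2(c), EM returns the mass center from every sufficiently small perturbation of $z^*$.

**Example 2.** For $c=2$, the only order below $4c$ not covered by Theorem 2(a) is $\nu=6$. Take weights $(a,1-a)$ and $\theta=((0,(1-a)b),(0,-ab))$. Then $h_1^\alpha=h_2^\alpha=h_3^\alpha=0$ and
$$h_6^\alpha=15a(1-a)(1-2a)b^3.$$
This takes both signs for every $a\ne1/2$. By (10) and the openness of attraction, the equal-weight state is not attracting either. Thus EM with two components is self-annealing whenever $\nu<8$.

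**Example 3.** For $c=3$, the missing orders are $8$ and $10$. Take equal weights and
$$\theta=\big((1,s-1),\,(-1,s-1),\,(0,-2s)\big),\qquad s=\pm\sqrt2/3.$$
The odd moments and $h_2$ vanish, and $3h_4=18s^2-4=0$. Expanding (4) gives
$$3h_6=32-80s,\qquad 3h_8=896s-\frac{1072}{3},\qquad 3h_{10}=6912-16080s.$$
Each of these has opposite signs at the two values of $s$. By (10), EM with three components is self-annealing whenever $\nu<12$. By Theorem 1, these two tuples are the only nonzero equal-weight solutions of $h_1=\dots=h_5=0$, up to dilation and relabeling.

## 5. Conclusions

Equal weights give Gaussian mixtures a special structure. The first $2c$ moments are global coordinates for their $c$ unordered pairs of means and real variances, even where components coincide. This gives identifiability at the optimal order, and it describes the splittings of the mass center that a Jacobian matrix cannot see.

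For EM, self-annealing always holds at $\nu=4c-1$, and it always fails for bounded data with $\nu>4c$. For almost every univariate equal-weight mixture, heating the data and holding the weights equal lets self-annealing recover the true parameters from large samples.

Several questions are not settled here. At equal weights, Theorem 2 leaves open the borderline order $4c$ and, for $c\ge4$, the even orders strictly between $2c$ and $4c$. It provides an open set of escaping perturbations, but does not show that almost all perturbations escape. Theorem 3 gives no bound on the sample size or the number of iterations, and it does not cover learned weights or higher dimensions.
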